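\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\md}{\mathfrak{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Energy-entropy inequalities certify local Gibbs structure\\ in finite-range quantum lattice systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
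\maketitle

\begin{abstract}
The matrix energy-entropy balance inequality is a semidefinite constraint obeyed by Gibbs states. It underlies certified algorithms for learning Hamiltonians and for bounding thermal expectation values. A violation proves that a state is not thermal for a given Hamiltonian; we ask what a successful test proves. Take a finite-range qubit Hamiltonian on $\Z^D$ at any fixed positive temperature, and an arbitrary state that satisfies the inequality, up to a tolerance $\mu$, for all perturbing operators in a finite region $X$. We show that its marginal on $X$ is within $\sqrt\mu+\eps$ in trace norm of the Gibbs state of the same Hamiltonian plus an unrestricted term in a boundary layer of width $\mathrm{polylog}(|X|/\eps)$. Neither commutativity nor decay of correlations is assumed. This gives the learning algorithms a local guarantee against false positives, with no promise on the input state. It also shows that the hierarchy for expectation values converges as fast as the influence of boundary terms decays, up to a smaller box and a stretched exponential error. At high temperature, and in one dimension at every positive temperature, we prove that this hierarchy converges exponentially for noncommuting Hamiltonians.
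\end{abstract}

\section{Introduction}
Let
\begin{equation}
h=\sum_\alpha \lambda_\alpha E_\alpha
\end{equation}
be a local Hamiltonian, with the inverse temperature absorbed into the coefficients. Its Gibbs state obeys the \textit{matrix energy-entropy balance (EEB) inequality} of Fawzi, Fawzi and Scalet \cite{FFS24}. This constraint is exact, involves only local expectation values, and is linear in $\lambda$. With $\lambda$ fixed, it gives rigorous bounds on thermal expectation values (the \textit{forward problem}). With the expectation values fixed by experiment, it gives the Hamiltonian learning algorithms of Artymowicz \cite{Art24} and of Artymowicz, Fawzi, Fawzi and Scalet \cite{AFFS24}.

The latter work is motivated by benchmarking Gibbs state preparation and by the study of entanglement Hamiltonians. In both applications, whether the state is thermal is part of the question. Accordingly, Algorithm B of \cite{AFFS24} returns coefficients $\lambda'$ together with a number $\mu$, the amount by which the constraint fails. A large $\mu$ is proved to refute the ansatz. A small $\mu$ is interpreted as confirmation, but the supporting theorem assumes that the input is already the Gibbs state of a commuting Hamiltonian. The forward problem has the same gap. A feasible point of the relaxation is just a density matrix that passes the test, so a convergence rate requires knowing what such density matrices look like.

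\paragraph{Overview of the results}
A test confined to a region $X$ cannot tell what lies beyond $X$. The strongest conclusion one can hope for is therefore that the state is a Gibbs state with some boundary condition. We prove this conclusion, with a boundary layer of polylogarithmic width.

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:forward}]
Consider a finite-range qubit Hamiltonian on $\Z^D$ with $|\lambda_\alpha|\le\beta$, for any constant $\beta$.
\begin{enumerate}[i)]
\item Suppose a state satisfies the matrix EEB inequality with tolerance $\mu$ for all perturbing operators on a finite set $X$, and let $\rho$ be its marginal on $X$. For every $0<\eps<1/2$ there is a selfadjoint $b$, supported within distance $O(\log^{2D+2}(|X|/\eps))$ of the complement of $X$, such that
\[
\left\|\rho-\frac{e^{-h_X-b}}{\Tr e^{-h_X-b}}\right\|_1\le\sqrt\mu+\eps .
\]
Here $h_X$ is the sum of the terms contained in $X$.
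\item If $D=1$, or if $\beta$ is below a constant threshold, then the bounds of \cite{FFS24} on a fixed local observable converge exponentially in the side length of the box on which the constraint is imposed.
\end{enumerate}
\end{theorem}

Conversely, a Gibbs state with a boundary term passes the test exactly in the region that the boundary term does not touch. Part i) thus says that the constraint is complete: up to a thin layer and a small error, it implies every property shared by all Gibbs states with boundary terms. This holds also at phase transitions and where phases coexist. Part ii) settles the two positive-temperature cases proposed as open problems in \cite{FFS24}.

The main difficulty in part i) is that the layer is far thinner than $X$, so no estimate may lose a factor exponential in the volume or the surface of $X$. We erase the bulk of $X$ and resample it from a surrounding shell with a recovery channel. This gains entropy at least equal to a conditional mutual information, and it costs energy at the outer edge of the shell. Our main tool, Proposition \ref{prop:recovery}, bounds that cost \textit{linearly} in local increments of the conditional mutual information, with no dimension factor. The usual recovery bounds give only a square root. Since the EEB inequality forbids a net gain, averaging over the position of the edge gives a differential inequality that forces the conditional mutual information to decay.

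\paragraph{Related work}
When imposed for all local operators of an infinite system, the EEB inequalities are equivalent to the KMS condition \cite{AS77,Sew77,BR97}. That equivalence gives no estimate in a finite region. For classical systems, the Dobrushin--Lanford--Ruelle equations describe the finite-volume marginals of equilibrium states. Fannes and Werner \cite{FW95} showed that the direct quantum analogue, in which the boundary interaction is averaged in a state of the exterior, is false. They proposed to use local inequalities instead. Our boundary terms are more general than the ones they ruled out. For the forward hierarchy, exponential convergence was proved in \cite[Theorem 1.5]{FFS24} for commuting translation-invariant Hamiltonians, in one dimension and at high temperature in two.

Nishikawa and Kuwahara \cite{NK26} recently proved that Gibbs states are globally Markov at every temperature, improving on \cite{CR25}; they report independent proofs by Kim and by Yang. For Gibbs states their decay rate is better than the one in our Theorem \ref{thm:markov}. Their argument uses that $-\log\rho$ is a local Hamiltonian, which is not available for a state that merely passes a test. For metastable states of a Gibbs sampler, Bergamaschi, Chen and Vazirani \cite{BCV25} proved a Markov property whose prefactor is exponential in the volume of the erased region. We obtain a polynomial prefactor from a different hypothesis, which amounts to stability under all channels on $X$. A comparison with Gibbs states carrying an arbitrary exterior potential, starting from approximate single-site identities, appears in \cite[Section 7]{Mem26}.

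Efficient algorithms now learn lattice Hamiltonians at all temperatures \cite{CAN25}, also from metastable states \cite{Ber26,WYC26,Yan26}. Those results estimate parameters under a promise on the state, whereas ours describe the state without a promise. Sources of individual proof ideas are given where they are used.

\section{Framework and main results}

\subsection{The lattice setting}
We place qubits on the sites of a set $\Gamma\subset\Z^D$, with the $\ell^\infty$ distance. We write $A^{+r}=\{y\in\Gamma:\dist(y,A)\le r\}$, and $\cA_X$ for the algebra of operators on a finite set $X$. Unions of regions are written by juxtaposition. Entropy, relative entropy and conditional mutual information are denoted by $S(\rho)$, $S(\rho\|\sigma)$ and $I(A:Q|B)$, with natural logarithms.

The Hamiltonian has terms $h_\alpha=\lambda_\alpha E_\alpha$, with $E_\alpha$ selfadjoint, $\|E_\alpha\|=1$ and $|\lambda_\alpha|\le\beta$. Each term has a nonempty support of diameter at most $k$, where $k\ge1$ is an integer. Each site lies in at most $\md$ supports. Translation invariance is not assumed. The letters $C,c,v$ denote positive constants that depend only on $D,k,\md,\beta$, and the values of $C,c$ may change from line to line.

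For a finite set $X\subset\Gamma$, put $n=|X|$. Let $h_X$ be the sum of the terms contained in $X$, and $W$ the sum of the terms that meet both $X$ and its complement. Only these terms matter for operators on $X$, so once $X$ is fixed we write $h=h_X+W$. Both summands have norm at most $Cn$.

\begin{definition}
For $A\subset X$, the Gibbs states with a boundary term outside $A$ are
\[
\cG_\lambda(A,X):=\left\{\frac{e^{-h_X-b}}{\Tr e^{-h_X-b}}\ :\ b=b^*\in\cA_{X\setminus A}\right\}.
\]
\end{definition}
No locality or norm condition is placed on $b$.

\subsection{The matrix EEB constraint}
Let $\omega$ be a state. Let $\mathcal P$ be the span of finitely many selfadjoint \textit{perturbing operators}, and suppose $\langle a|b\rangle:=\omega(a^*b)$ is positive definite on $\mathcal P$. Define operators $\bD$ and $\bH$ on $\mathcal P$ by
\[
\langle a|\bD|b\rangle=\omega(ba^*),\qquad \langle a|\bH|b\rangle=\omega(a^*[h,b]).
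\]
Gibbs states satisfy $\log\bD+\bH\succeq0$ \cite{FFS24}. The algorithms of \cite{AFFS24} impose the relaxation
\begin{equation}\label{eq:relaxed}
\log\bD+(\bH+\bH^\dagger)/2\succeq-\mu ,
\end{equation}
together with a bound on $\bH-\bH^\dagger$ that we will not need.

If $\mathcal P=\cA_X$ and $\rho$ is the marginal of $\omega$ on $X$, then $\bD a=\rho a\rho^{-1}$. In that case \eqref{eq:relaxed} takes the following form.

\begin{definition}
A state $\omega$ on $X^{+k}$ is \emph{$\mu$-balanced on $X$} if its marginal $\rho$ on $X$ is invertible and
\begin{equation}\label{eq:balanced}
\cE(a):=\re\,\omega\big(a^*[h+\log\rho,a]\big)\ge-\mu\,\omega(a^*a)\qquad\text{for all }a\in\cA_X .
\end{equation}
It is \emph{balanced} if this holds with $\mu=0$.
\end{definition}

If $A^{+k}\subset X$, every state in $\cG_\lambda(A,X)$ is balanced on $A$, because the boundary term commutes with $\cA_A$.

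\subsection{Completeness of the constraint}
Our main result is an approximate converse to the last observation.

\begin{theorem}[Completeness]\label{thm:main}
Let $X\subset\Gamma$ be finite, $A\ne\emptyset$ and $A^{+w}\subset X$. If $\omega$ is $\mu$-balanced on $X$, then there is $\sigma\in\cG_\lambda(A,X)$ with
\begin{equation}
\|\rho-\sigma\|_1\le\sqrt\mu+\eps(n,w),\qquad \eps(n,w):=Cn\exp\big(-c\,w^{1/(2D+2)}\big).
\end{equation}
\end{theorem}

We have not optimized the exponent of $w$ or tracked the dependence of the constants on $\beta$. Most of the proof goes into the following statement.

\begin{theorem}[Balanced states are globally Markov]\label{thm:markov}
Let $X\subset\Gamma$ be finite, $A\neq\emptyset$ and $A^{+w}\subset X$. If $\omega$ is balanced on $X$, then
\begin{equation}
I\big(A:X\setminus A^{+w}\,\big|\,A^{+w}\setminus A\big)_\rho\le Cn^2\exp\big(-c\,w^{1/(2D+2)}\big).
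\end{equation}
\end{theorem}

Both theorems are proved in Section \ref{sec:completeness}.

\subsection{Algorithms}
We begin with learning, in the setting of \cite{AFFS24}. The system is finite, the ansatz has $m$ terms, and there are $r$ perturbing operators $P_i$ of norm one. The numbers $\omega(P_iP_j)$ and $\omega(P_i[E_\alpha,P_j])$ are estimated to within $\eps_0$, with the normalization of the estimates used there. The estimated Gram matrix $\tilde C$ is assumed to be positive definite, and $K:=2r\|\tilde C^{-1}\|$.

\begin{theorem}[Guarantee against false positives]\label{thm:learning}
Let $\omega$ be any state and suppose $\eps_0\le1/K$. Let $\lambda'\in[-\beta,\beta]^m$ and $\mu\ge0$ satisfy \eqref{eq:relaxed} for the estimated data. Then for every $X$ with $\cA_X\subset\mathcal P$ and every $A\neq\emptyset$ with $A^{+w}\subset X$, there is $\sigma\in\cG_{\lambda'}(A,X)$ such that the marginal $\rho$ of $\omega$ on $X$ satisfies
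\begin{equation}
\|\rho-\sigma\|_1\le\sqrt{\mu+(2K^3+3m\beta K^2)\eps_0}+\eps(n,w).
\end{equation}
\end{theorem}

This applies to the output of Algorithm B, and to every feasible point of Algorithm A, provided its coefficients are bounded by $\beta$. The square root is computed from the data. The hypothesis requires $4^{n}$ perturbing operators on $X$. If $A$ has constant size, then $n=\mathrm{polylog}(1/\eps)$ suffices to make $\eps(n,w)\le\eps$.

Theorem \ref{thm:main} also limits what any other certified method can achieve. Suppose a method receives a density matrix on $X$ and outputs a set of parameters. Suppose this set is guaranteed to contain $\lambda'$ whenever the input is within $\eps(n,w)$ of $\cG_{\lambda'}(A,X)$. In other words, the method tolerates that much noise and makes no assumption on the interactions outside $A$. Then on input $\rho$, its output contains every $\lambda'\in[-\beta,\beta]^m$ that the exact EEB constraint on $X$ accepts.

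We turn to the forward problem, with $\Gamma=\Z^D$ and $X_\ell=[-\ell,\ell]^D\cap\Z^D$. For a local observable $O$, level $\ell$ of the hierarchy of \cite{FFS24} computes
\[
\mathcal I_\ell(O):=\text{the closure of }\{\omega(O):\omega\text{ is balanced on }X_\ell\}.
\]
This interval contains the expectation of $O$ in every KMS state. Let $\mathcal J_\ell(O)$ be the smallest closed interval containing $\Tr[\sigma O]$ for all $\sigma\in\cG_\lambda(X_\ell,Y)$ and all finite $Y\supset X_{\ell+k}$. Its length measures the true influence on $O$ of boundary terms outside $X_\ell$.

\begin{theorem}[Convergence of the forward hierarchy]\label{thm:forward}
Let $O$ be a local observable with $\|O\|\le1$.
\begin{enumerate}[i)]
\item If $k\le w\le\ell$ and $O$ is supported in $X_{\ell-w}$, then with $\eps=\eps(|X_\ell|,w)$,
\begin{equation}
\mathcal J_\ell(O)\subset\mathcal I_\ell(O)\subset\mathcal J_{\ell-w}(O)+[-\eps,\eps].
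\end{equation}
\item There is $\beta_0=\beta_0(D,k,\md)>0$ such that, if $\beta\le\beta_0$ or $D=1$, the length of $\mathcal I_\ell(O)$ is at most $C_Oe^{-c\ell}$. The constant $C_O$ depends on $D,k,\md,\beta$ and the support of $O$.
\end{enumerate}
\end{theorem}

Taking $w=\lfloor\ell/2\rfloor$ in part i) shows that, at any positive temperature and for any $p>0$, the length of $\mathcal I_\ell(O)$ is $O(\ell^{-p})$ if and only if that of $\mathcal J_\ell(O)$ is. Theorem \ref{thm:forward} is proved in Section \ref{sec:convergence}.

\section{Completeness proofs}\label{sec:completeness}
We first reduce to $\mu=0$ and show that the modular flow of a balanced state follows the Hamiltonian flow in the bulk. Next we prove the recovery inequality, which is a statement about general states. Together these give Theorem \ref{thm:markov}, and a gluing argument then gives Theorem \ref{thm:main}.

\subsection{Balanced states and free energy}
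For a state $\phi$ on $X^{+k}$, let $F(\phi)=\phi(h)-S(\phi_X)$. The relation between the matrix EEB inequality and derivatives of the free energy is taken from \cite{Art24}.

\begin{lemma}\label{lem:free}
If $\omega$ is $\mu$-balanced on $X$, then there is a balanced state $\omega'$ whose marginal on $X$ satisfies $\|\rho-\rho'\|_1\le\sqrt\mu$. If $\omega$ is balanced on $X$, then:
\begin{enumerate}[i)]
\item $F(\Phi\omega)\ge F(\omega)$ for every channel $\Phi$ on $X$;
\item $\omega([h,a])=0$ for all $a\in\cA_X$;
\item $\|\log\rho\|\le Cn$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing \eqref{eq:balanced} over the Kraus operators of a channel $\Phi$ on $X$ gives
\begin{equation}\label{eq:kraus}
(\Phi\omega-\omega)(h+\log\rho)\ge-\mu .
\end{equation}
The left side equals $F(\Phi\omega)-F(\omega)-S(\Phi\rho\|\rho)$, which proves i). Differentiating i) along one-parameter groups of unitaries gives ii). For iii), let $\Phi$ replace the state of $X$ by a unit vector $\psi$. Then \eqref{eq:kraus} gives $-\langle\psi,(\log\rho)\psi\rangle\le S(\rho)+2\|h\|$.

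For the first claim, let $\omega'$ minimize $F$ over the compact convex set $\{\Phi\omega\}$, which is closed under further channels on $X$. The marginal $\rho'$ is invertible. Otherwise, mixing in $\omega$ with small weight $s$ would raise the entropy by order $s\log(1/s)$ and the energy by $O(s)$. The derivative of $F$ at $\omega'$ along the Lindblad evolution with jump operator $a\in\cA_X$ is $\re\,\omega'(a^*[h+\log\rho',a])$. By minimality it is nonnegative, so $\omega'$ is balanced.

The derivative of $F$ at $\omega'$ in the direction of $\omega$ is also nonnegative, that is, $(\omega-\omega')(h+\log\rho')\ge0$. Adding \eqref{eq:kraus} with $\Phi\omega=\omega'$ gives $S(\rho\|\rho')+S(\rho'\|\rho)\le\mu$. Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Modular flow of a balanced state}
Define the maps $\delta=[h_X,\cdot\,]$ and $\delta_\rho=[-\log\rho,\cdot\,]$. We use the Lieb--Robinson bound \cite{LR72,NS06} in the following form. If the support of $a$ has diameter at most $k$ and lies at distance at least $r$ from the support of $b$, then
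\begin{equation}\label{eq:LR}
\|[e^{it\delta}a,b]\|\le C\|a\|\|b\|e^{v|t|-r}.
\end{equation}
For $y\in\cA_X$ and $r\ge0$, set
\[
\|y\|_{(r)}:=\|y\|+\sup_{t\in\R}\ n^{-1}e^{r-v|t|}\,\|[W,e^{it\delta}y]\|.
\]
Applying \eqref{eq:LR} to each term of $W$ shows that
\begin{equation}\label{eq:deep}
\|y\|_{(r)}\le Ce^{s}\|y\|\quad\text{if $s\ge0$ and $y$ is supported at distance at least $r-s$ from }\Gamma\setminus X .
\end{equation}

The next proof tests the state with a Gibbs-preserving Lindbladian of the kind constructed in \cite{CKG23,DLL25}. That small entropy production controls commutators with $h+\log\rho$ is an idea from \cite{BCV25}.

\begin{lemma}\label{lem:flow}
Let $\omega$ be balanced on $X$. Let $y=y^*\in\cA_X$ satisfy $\|y\|_{(r)}+\|e^{-\delta/2}y\|_{(r)}\le1$. If $f(\nu)=\int g(t)e^{i\nu t}dt$ with $|g(t)|\le e^{-|t|}$, then
\begin{equation}
\big\|\big(f(\delta)y-f(\delta_\rho)y\big)\rho^{1/2}\big\|_2\le Cn^2e^{-cr}.
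\end{equation}
\end{lemma}

\begin{proof}
Fix $|t|\le r/4v$ and let $y_t=e^{it\delta}y$. Write $y_t=x_1+ix_2$, where
\[
x_1=\tfrac12(y_t+e^{-\delta/2}y_t),\qquad x_2=\tfrac1{2i}(y_t-e^{-\delta/2}y_t).
\]
Let $x$ be either of these. Then $xe^{-h_X/2}$ is selfadjoint, $\|x\|\le1$, and $\|[W,e^{is\delta}x]\|\le ne^{-r/2}$ for $|s|\le r/4v$. Define the selfadjoint operator
\[
G=\frac i2\tanh(\delta/4)(x^*x)=\int_0^\infty\frac{(e^{is\delta}-e^{-is\delta})(x^*x)}{\sinh2\pi s}\,ds .
\]
The commutator of $W$ with the numerator has norm at most $Cn^2s$ for all $s$. For $s\le r/4v$ it is also at most $4ne^{-r/2}$, hence at most $Cn^2\sqrt s\,e^{-r/4}$. Integrating gives $\|[W,G]\|\le Cn^2e^{-cr}$.

Consider the Lindbladian $\mathcal L(\phi)=-i[G,\phi]+x\phi x^*-\frac12\{x^*x,\phi\}$. We have $xe^{-h_X}x^*=e^{-h_X/2}x^*xe^{-h_X/2}$, so taking matrix elements in an eigenbasis of $h_X$ shows that $\mathcal L(e^{-h_X})=0$. Monotonicity of the relative entropy therefore gives
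\[
0\ge\Tr[\mathcal L(\rho)(h_X+\log\rho)]=\re\,\omega(x^*[h_X+\log\rho,x])+i\,\omega([G,h_X]).
\]
By Lemma \ref{lem:free} ii), $\omega([G,h_X])=-\omega([G,W])$. Hence
\[
\cE(x)\le\|[W,x]\|+\|[W,G]\|\le Cn^2e^{-cr}.
\]

Again by Lemma \ref{lem:free} ii), the sesquilinear form $\omega(a^*[h+\log\rho,b])$ on $\cA_X$ is hermitian. It is positive semidefinite by \eqref{eq:balanced}. So $\cE(y_t)\le2\cE(x_1)+2\cE(x_2)\le Cn^2e^{-cr}$. Put $z_t=[h_X+\log\rho,y_t]$. Lemma \ref{lem:free} iii) gives $\|z_t\|\le Cn$ and $\cE(z_t)\le Cn^3$. By the Cauchy--Schwarz inequality for the form,
\[
\|z_t\rho^{1/2}\|_2^2=\omega(z_t^*z_t)\le\sqrt{\cE(z_t)\cE(y_t)}+\|z_t\|\,\|[W,y_t]\|\le Cn^{5/2}e^{-cr}.
\]
Since $\frac d{dt}(\rho^{it}y_t\rho^{-it})=i\rho^{it}z_t\rho^{-it}$, integration gives
\[
\big\|(e^{it\delta}y-e^{it\delta_\rho}y)\rho^{1/2}\big\|_2\le Cn^2|t|e^{-cr}\qquad(|t|\le r/4v).
\]
For other $t$ the left side is at most $2$. Integrating against $g$ proves the lemma.
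\end{proof}

\subsection{A recovery inequality that is linear in the information}
In this subsection $\rho$ is any invertible state on $X$, and $A\subset X$ is fixed. Operators are extended by the identity where needed. For $B\subset X\setminus A$ define
\[
V_B(z)=\rho_{AB}^{z}\rho_B^{-z},\qquad
\cR_B(\phi)=\int_\R\frac{2}{\cosh^3\pi t}\,V_B(\tfrac12+it)\,\phi\,V_B(\tfrac12+it)^*\,dt .
\]
The operator $V_B(z)$ is unitary if $\re z=0$, and $\Tr_A[V_B(z)^*V_B(z)]=1$ if $\re z=\frac12$. The weight has integral one. Thus $\cR_B$ is a channel from $B$ to $AB$, and $\cR_B(\rho_B)=\rho_{AB}$. It is an average of rotated Petz maps as in \cite{JRSWW18}, with a different weight.

\begin{prop}[Linear recovery inequality]\label{prop:recovery}
Let $B,N\subset X\setminus A$, and let $O\in\cA_N$ be selfadjoint. Suppose there is $O'\in\cA_X$ with
\begin{equation}\label{eq:soft}
\|O\|,\|O'\|\le\gamma,\qquad\|O\rho^{1/2}-\rho^{1/2}O'\|_2\le\eta .
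\end{equation}
Then, with $I=I(A:N|B\setminus N)_\rho$,
\begin{equation}
\big|\Tr\big[O\big(\cR_B(\rho_{X\setminus A})-\rho\big)\big]\big|\le2\gamma I+4\eta\sqrt I .
\end{equation}
\end{prop}

We need an exact formula for the conditional mutual information. It follows by applying Plancherel's theorem to the resolvent method of Petz \cite{Pet03} and of Carlen and Vershynina \cite{CV20}.

\begin{lemma}\label{lem:plancherel}
For $B\subset B'\subset X\setminus A$ define, with Hilbert--Schmidt norms on $AB'$,
\begin{align*}
d_0(t)&=\big\|\big(V_{B'}(it)-V_B(it)\big)^*\rho_{AB'}^{1/2}\big\|_2,\\
d_1(t)&=\big\|\big(V_{B'}(\tfrac12+it)-V_B(\tfrac12+it)\big)\rho_{B'}^{1/2}\big\|_2 .
\end{align*}
Then
\begin{equation}
\int_\R\left(\frac{d_0(t)^2}{\sinh^2\pi t}+\frac{d_1(t)^2}{\cosh^2\pi t}\right)dt=\frac2\pi\,I(A:B'\setminus B|B).
\end{equation}
\end{lemma}

\begin{proof}
Write $\varrho=\rho_{AB'}$ and $\tau=\rho_{AB}$, as operators on $AB'$. Write $\varrho_0=\rho_{B'}$ and $\tau_0=\rho_B$, as operators on $B'$. On the two Hilbert--Schmidt spaces define
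\[
\Delta Z=\varrho Z\tau^{-1},\qquad\Delta_0Z=\varrho_0Z\tau_0^{-1},\qquad UZ=Z\tau_0^{-1/2}\tau^{1/2}.
\]
Taking the partial trace over $A$ shows that $U$ is an isometry and that $U^\dagger\Delta U=\Delta_0$. The vectors $\xi=\tau^{1/2}$ and $\xi_0=\tau_0^{1/2}$ satisfy $U\xi_0=\xi$. For $s>0$ put
\[
x_s=(\Delta+s)^{-1}\xi-U(\Delta_0+s)^{-1}\xi_0 .
\]
This vector is bounded as $s\to0$ and is $O(s^{-2})$ as $s\to\infty$. Expanding gives
\[
\langle x_s,(\Delta+s)x_s\rangle=\langle\xi,(\Delta+s)^{-1}\xi\rangle-\langle\xi_0,(\Delta_0+s)^{-1}\xi_0\rangle .
\]
From $u\log u=\int_0^\infty\big(\frac s{u+s}-1+\frac u{1+s}\big)ds$ we obtain
\begin{equation}\label{eq:cmi-resolvent}
\int_0^\infty s\,\langle x_s,(\Delta+s)x_s\rangle\,ds=\langle\xi,\Delta\log\Delta\,\xi\rangle-\langle\xi_0,\Delta_0\log\Delta_0\,\xi_0\rangle=I(A:B'\setminus B|B).
\end{equation}
From $u^z=\frac{\sin\pi z}\pi\int_0^\infty s^z\big(\frac1s-\frac1{u+s}\big)ds$ we obtain
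\begin{equation}\label{eq:mellin}
\Theta(z):=\Delta^z\xi-U\Delta_0^z\xi_0=(\varrho^z\tau^{-z}-\varrho_0^z\tau_0^{-z})\tau^{1/2}=-\frac{\sin\pi z}\pi\int_0^\infty s^zx_s\,ds .
\end{equation}
This holds for $0<\re z<1$, and by continuity for $\re z=0$.

For $z=\frac12-it$, the adjoint of $\Theta(z)\tau^{-it}$ is $(V_{B'}(\bar z)-V_B(\bar z))\varrho_0^{\bar z}$. Hence $d_1(t)=\|\Theta(\frac12-it)\|_2$. Also $\Delta^{1/2}\Theta(-it)=\varrho^{1/2}(\varrho^{-it}\tau^{it}-\varrho_0^{-it}\tau_0^{it})$, so
\[
\|\Delta^{1/2}\Theta(-it)\|_2^2=2-2\re\Tr[\varrho^{1+it}\varrho_0^{-it}\tau_0^{it}\tau^{-it}]=d_0(t)^2 .
\]
Plancherel's theorem in the variable $\log s$, applied to \eqref{eq:mellin}, now gives
\[
\int\frac{d_0(t)^2\,dt}{\sinh^2\pi t}=\frac2\pi\int_0^\infty s\|\Delta^{1/2}x_s\|_2^2\,ds,\qquad
\int\frac{d_1(t)^2\,dt}{\cosh^2\pi t}=\frac2\pi\int_0^\infty s^2\|x_s\|_2^2\,ds .
\]
Add these and use \eqref{eq:cmi-resolvent}.
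\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:recovery}]
Let $B^-=B\setminus N$ and $B^+=B\cup N$. Write $V=V_B$, $V^\pm=V_{B^\pm}$, $\varrho=\rho_{AB^+}$ and $\varrho_0=\rho_{B^+}$. Let $d_0^-,d_1^-,I^-$ be the quantities of Lemma \ref{lem:plancherel} for the pair $B^-\subset B$, and let $d_0^+,d_1^+,I^+$ be those for $B\subset B^+$. The chain rule gives $I^-+I^+=I$.

We first bound commutators with $O$. By \eqref{eq:soft}, every $Z\in\cA_X$ with $\|Z\|\le2$ satisfies
\begin{equation}\label{eq:move}
\|ZO\rho^{1/2}\|_2\le\gamma\|Z\rho^{1/2}\|_2+2\eta .
\end{equation}
The operator $O$ commutes with $V^-$, so $[O,V]=[O,V-V^-]$. For $z=it$, take $Z=(V-V^-)^*$ in \eqref{eq:move} to get
\begin{equation}\label{eq:comm0}
\|\varrho^{1/2}[O,V(it)]\|_2\le2\gamma d_0^-(t)+2\eta .
\end{equation}
For $z=\frac12+it$, take $Z=(\Tr_A[(V-V^-)^*(V-V^-)])^{1/2}$. It has norm at most $2$, and $\|(V-V^-)Y\varrho_0^{1/2}\|_2=\|ZY\rho^{1/2}\|_2$ for every $Y\in\cA_{B^+}$. Using this with $Y=1$ and $Y=O$ gives
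\begin{equation}\label{eq:comm1}
\|[O,V(\tfrac12+it)]\varrho_0^{1/2}\|_2\le2\gamma d_1^-(t)+2\eta .
\end{equation}

Now consider the entire function
\[
T(z)=\Tr_{AB^+}\big[\varrho_0^z\varrho^{1-z}[O,V(z)]\big].
\]
It is bounded on the strip $0\le\re z\le\frac12$, and $T(0)=0$. On both edges of the strip it is real up to a product of two small quantities, as we now show.

For $z=\frac12+it$ we have $T=\Tr[\varrho_0(V^+)^*[O,V]]$. Replacing $V^+$ by $V$ gives the real number
\[
e(t):=\Tr[\varrho_0V^*[O,V]]=\Tr[OV\varrho_0V^*]-\Tr[O\varrho].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:comm1},
\begin{equation}\label{eq:edge1}
|T(\tfrac12+it)-e(t)|\le d_1^+(t)\big(2\gamma d_1^-(t)+2\eta\big).
\end{equation}
For $z=it$ we have $T=\Tr[(V^+)^*\varrho[O,V]]$. Replacing $V^+$ by $V$ gives $\Tr[\varrho O]-\Tr[V^*\varrho VO]$, which is again real. By \eqref{eq:comm0},
\begin{equation}\label{eq:edge0}
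|\im T(it)|\le d_0^+(t)\big(2\gamma d_0^-(t)+2\eta\big).
\end{equation}

Let $\chi(z)=2/\big(\sin\pi z\,(1+\cos\pi z)\big)$. Its only pole in the closed strip is a simple pole at $0$, which is cancelled by the zero of $T$. On the edges,
\[
\chi(it)=\frac{-2i}{\sinh\pi t\,(1+\cosh\pi t)},\qquad\chi(\tfrac12+it)=\frac{2(1+i\sinh\pi t)}{\cosh^3\pi t}.
\]
The quantity to be bounded is therefore $\re\int\chi(\frac12+it)e(t)\,dt$. By Cauchy's theorem, $\chi T$ has the same integral over the two edges. Since $\chi(it)$ is purely imaginary, \eqref{eq:edge1} and \eqref{eq:edge0} give
\[
\left|\re\int\chi(\tfrac12+it)e(t)\,dt\right|\le4\int\left(\frac{d_1^+(\gamma d_1^-+\eta)}{\cosh^2\pi t}+\frac{d_0^+(\gamma d_0^-+\eta)}{|\sinh\pi t|\,(1+\cosh\pi t)}\right)dt .
\]
By the Cauchy--Schwarz inequality, Lemma \ref{lem:plancherel} and $\int\cosh^{-2}(\pi t)\,dt=2/\pi$, the right side is at most
\[
\frac8\pi\gamma\sqrt{I^+I^-}+\frac{8\sqrt2}\pi\eta\sqrt{I^+}\le2\gamma I+4\eta\sqrt I.\qedhere
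\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:markov}}
For $B\subset X\setminus A$ let
\[
\Psi(B):=I(A:X\setminus AB\,|\,B)_\rho\in[0,2n].
\]
By the chain rule, $\Psi(B)-\Psi(B')=I(A:B'\setminus B|B)\ge0$ whenever $B\subset B'$. We bound $\Psi(B)$ by its increments along the edge of $B$. Comparing an entropy gain in the bulk with a boundary term in this way is in the spirit of Holley and Stroock \cite{HS77}.

Let $\Lambda\ge\max(1,\log n)$ be an integer. Put
\[
\eta=e^{-\Lambda},\qquad R=C_1\Lambda,\qquad M=\Lambda R,
\]
where $C_1\ge 2k$ is a large integer constant. We will show that
\begin{equation}\label{eq:goal}
w\ge C\Lambda^{2D+2}\quad\Longrightarrow\quad\Psi(A^{+w}\setminus A)\le Cn^2e^{-\Lambda}.
\end{equation}
The theorem follows by taking $\Lambda=\lfloor cw^{1/(2D+2)}\rfloor$. If this value is less than $\max(1,\log n)$, the theorem already follows from $\Psi\le2n$.

\paragraph{Step 1: filtering the Hamiltonian.}
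We average the terms of $h_X$ in time, as in \cite{Has06}, so that they satisfy \eqref{eq:soft}. For each term contained in $X$, put $\bar h_\alpha=e^{-2\delta^2}h_\alpha$. Since $\delta h_X=0$, we still have $h_X=\sum_\alpha\bar h_\alpha$.

Choose a site $p_\alpha$ in the support of $h_\alpha$ and let $N_\alpha=X\cap\{p_\alpha\}^{+R}$. Let $O_\alpha\in\cA_{N_\alpha}$ be the average of $\bar h_\alpha$ over conjugation by unitaries on $X\setminus N_\alpha$. The operator $\bar h_\alpha$ is a Gaussian average of $e^{it\delta}h_\alpha$. So $O_\alpha$ is selfadjoint, $\|O_\alpha\|\le\beta$, and \eqref{eq:LR} gives $\|O_\alpha-\bar h_\alpha\|\le Ce^{-R}\le\eta$.

Suppose $\dist(p_\alpha,\Gamma\setminus X)\ge R$, and let $y=e^{-\delta^2}h_\alpha$. Both $y$ and $e^{-\delta/2}y$ are integrals of $e^{it\delta}h_\alpha$ against kernels bounded by $Ce^{-t^2/4}$. By \eqref{eq:deep}, their $\|\cdot\|_{(R-k)}$ norms are at most $C$. Apply Lemma \ref{lem:flow}, after rescaling, with $f(\nu)=e^{-\nu^2}$. For $C_1$ large this gives
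\[
\|\bar h_\alpha\rho^{1/2}-\rho^{1/2}O'_\alpha\|_2\le Cn^2e^{-c(R-k)}\le\eta,\qquad O'_\alpha:=e^{\delta_\rho/2-\delta_\rho^2}y .
\]
Completing the square shows that $\|O'_\alpha\|\le e^{1/16}\|y\|\le2\beta$. Hence $O_\alpha$ satisfies \eqref{eq:soft} with $\gamma=2\beta$ and error $2\eta$.

\paragraph{Step 2: an inequality for every cut.}
Call $B$ \textit{admissible} if $A^{+2R}\subset AB\subset A^{+(w-2R)}$. Say that $B$ \textit{cuts} $\alpha$ if $N_\alpha$ meets both $AB$ and $Q:=X\setminus AB$. We claim that every admissible $B$ satisfies
\begin{equation}\label{eq:cut}
\Psi(B)\le4\beta\sum_{\alpha\text{ cut by }B}\big[\Psi(B\setminus N_\alpha)-\Psi(B\cup N_\alpha)\big]+Cn^2\eta .
\end{equation}
Apply the channel $\cR_B\circ\Tr_A$ to $\omega$, and let $\rho'=\cR_B(\rho_{BQ})$ be the new marginal on $X$. It agrees with $\rho$ on $AB$ and on $Q$. Data processing gives $S(Q|AB)_{\rho'}\ge S(Q|B)_\rho$, so
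\[
S(\rho')-S(\rho)\ge S(Q|B)_\rho-S(Q|AB)_\rho=\Psi(B).
\]
The channel does not act on the support of $W$. Lemma \ref{lem:free} i) therefore gives
\[
\Psi(B)\le\Tr[(\rho'-\rho)h_X]\le\sum_\alpha\Tr[(\rho'-\rho)O_\alpha]+Cn\eta .
\]
Terms that are not cut contribute zero. If $\alpha$ is cut, admissibility implies that $N_\alpha\cap A=\emptyset$ and $\dist(p_\alpha,\Gamma\setminus X)\ge R$. Proposition \ref{prop:recovery} then applies to $O_\alpha$, with $I=\Psi(B\setminus N_\alpha)-\Psi(B\cup N_\alpha)\le2n$. Summing over $\alpha$ proves \eqref{eq:cut}.

\paragraph{Step 3: a family of cuts.}
The sum in \eqref{eq:cut} need not be bounded by the increment of $\Psi$ across a whole layer, since many sites may carry the same information. To deal with this, we let different parts of the cut move independently.

For $j\in\Z^D$ let $\varphi_j(y)=\prod_{l=1}^D(1-|y_l/M-j_l|)_+$. These functions sum to one, and
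\[
\sum_j|\varphi_j(y)-\varphi_j(y')|\le2D\dist(y,y')/M.
\]
Let $J$ be the set of $j$ for which $\varphi_j$ does not vanish identically on $X$, so that $|J|\le2^Dn$. For $\zeta\in\R^J$ define
\[
f_\zeta(y)=\sum_{j\in J}\zeta_j\varphi_j(y)-\dist(y,A),\quad B(\zeta)=\{y\in X\setminus A:f_\zeta(y)\ge0\},\quad\psi(\zeta)=\Psi(B(\zeta)).
\]
The function $\psi$ is nonincreasing in every coordinate.

Let $r_0=2R+M$ and $r_1=w-r_0$. Fix $r\in[r_0,r_1]$, and call $\zeta$ \textit{good} if $|\zeta_j-r|\le M$ for all $j$. For good $\zeta$ the set $B=B(\zeta)$ is admissible, and $f_\zeta$ is $(2D+1)$-Lipschitz on $X$. If $B$ cuts $\alpha$, then $f_\zeta$ takes both a negative and a nonnegative value on $N_\alpha$. So $-s\le f_\zeta<s$ on $N_\alpha$, where $s=(4D+2)R$.

Assign each $\alpha$ to some $i\in J$ with $\varphi_i(p_\alpha)>0$. At most $CM^D$ terms are assigned to any $i$. Let $e_i\in\R^J$ be the indicator vector of $J_i=\{j\in J:\|j-i\|_\infty\le2\}$. Since $R\le M$, every $\varphi_j$ that is nonzero somewhere on $N_\alpha$ has $j\in J_i$. Hence $f_{\zeta\pm se_i}=f_\zeta\pm s$ on $N_\alpha$, and for a cut term
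\[
B(\zeta-se_i)\subset B\setminus N_\alpha,\qquad B\cup N_\alpha\subset B(\zeta+se_i).
\]
For good $\zeta$, \eqref{eq:cut} thus implies
\begin{equation}\label{eq:cut2}
\psi(\zeta)\le CM^D\sum_{i\in J}\big[\psi(\zeta-se_i)-\psi(\zeta+se_i)\big]+Cn^2\eta .
\end{equation}

\paragraph{Step 4: a differential inequality.}
Let $\xi\in\R^J$ have independent coordinates with density $e^{-|x|/R}/2R$, and put $\bar\psi(\theta)=\mathbb E\,\psi(\theta+\xi)$. This function is continuously differentiable, because $\psi$ is bounded and the density has an integrable gradient.

The densities of $\theta'+\xi$ and $\theta+\xi$ have ratio at most $e^{\|\theta-\theta'\|_1/R}$. Apply this to the nonnegative difference quotients of $-\psi$ in coordinate $j$ and pass to the limit. The result is
\[
0\le-\partial_j\bar\psi(\theta')\le e^{\|\theta-\theta'\|_1/R}\,\big(-\partial_j\bar\psi(\theta)\big).
\]
Since $\|se_i\|_1\le CR$, it follows that
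\[
\bar\psi(\theta-se_i)-\bar\psi(\theta+se_i)\le CR\sum_{j\in J_i}\big(-\partial_j\bar\psi(\theta)\big).
\]
Take $\theta=(r,\dots,r)$ and set $u(r)=\bar\psi(r,\dots,r)$. The vector $\theta+\xi$ fails to be good with probability at most $|J|e^{-M/R}\le Cn\eta$. The brackets in \eqref{eq:cut2} are nonnegative for every $\zeta$, and each $j$ belongs to at most $5^D$ of the sets $J_i$. Taking expectations in \eqref{eq:cut2} gives
\[
u(r)\le-\kappa\,u'(r)+Cn^2\eta\quad(r_0\le r\le r_1),\qquad\kappa=CM^DR\le C\Lambda^{2D+1}.
\]
Consequently $u(r_1)\le2n\,e^{-(r_1-r_0)/\kappa}+Cn^2\eta$. This is at most $Cn^2\eta$ once $w\ge C\Lambda^{2D+2}$. Finally, $\Psi(A^{+w}\setminus A)\le\psi(\zeta)$ for good $\zeta$, so $\Psi(A^{+w}\setminus A)\le u(r_1)+Cn^2\eta$. This proves \eqref{eq:goal}.\qed

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:learning}}
We use three standard facts about states on at most $n$ qubits.
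\begin{enumerate}[(a)]
\item For every state $\phi_{ABQ}$ there is a channel $\mathcal S$ from $B$ to $AB$ with $\|\mathcal S(\phi_{BQ})-\phi\|_1\le2\sqrt{I(A:Q|B)_\phi}$ \cite{FR15}.
\item If $\|\phi_B-\rho_B\|_1\le\epsilon$, then $\rho_B$ has an extension within $2\sqrt\epsilon$ of $\phi_{AB}$ in trace norm. This follows from Uhlmann's theorem.
\item $|S(\phi)-S(\phi')|\le Cn\|\phi-\phi'\|_1^{1/2}$. This follows from Fannes' inequality.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:free} we may assume $\mu=0$. We may also assume $w>2k$, since the bound is trivial otherwise. The goal is to show that $\rho$ nearly minimizes
\[
F_X(\phi):=\Tr[\phi h_X]-S(\phi)
\]
among all states with the same marginal outside $A$. Lemma \ref{lem:free} only compares $\rho$ with states reachable by a channel, so we must show that some near-minimizer is reachable.

Put $B_1=A^{+k}\setminus A$, $B_2=(AB_1)^{+(w-2k)}\setminus AB_1$, $B=B_1B_2$ and $Q=X\setminus AB$. The region $AB$ is disjoint from the support of $W$. By Theorem \ref{thm:markov},
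\[
I(AB_1:Q|B_2)_\rho\le\epsilon_1:=Cn^2\exp(-cw^{1/(2D+2)}).
\]
Let $h^A\in\cA_{AB_1}$ be the sum of the terms that meet $A$. For a state $\phi$ on $X$, define
\[
f(\phi)=\Tr[\phi h^A]-S(A|BQ)_\phi.
\]
Let $\mathcal M$ be the set of states on $X$ with marginal $\rho_{BQ}$. On $\mathcal M$, the difference $F_X-f$ is constant. Let $\tau$ minimize $\Tr[\tau h^A]-S(A|B)_\tau$ over states on $AB$ with $\tau_B=\rho_B$, and call the minimum $f_*$. Then
\begin{equation}\label{eq:lower}
f(\phi)\ge f_*+I(A:Q|B)_\phi\ge f_*\qquad\text{for all }\phi\in\mathcal M .
\end{equation}

By (a), there is a channel $\mathcal S$ from $B_2$ to $B_2Q$ with $\|\mathcal S(\rho_{AB})-\rho\|_1\le2\sqrt{\epsilon_1}$. The state $\mathcal S(\tau)$ agrees with $\tau$ on $AB_1$, so data processing gives $f(\mathcal S(\tau))\le f_*$. Its marginal on $BQ$ is $\mathcal S(\rho_B)$, which is within $2\sqrt{\epsilon_1}$ of $\rho_{BQ}$. By (b) and (c), there is $\phi\in\mathcal M$ with
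\[
f(\phi)\le f_*+\epsilon_2,\qquad\epsilon_2:=Cn\epsilon_1^{1/8}.
\]
Now \eqref{eq:lower} shows both that $F_X(\phi)\le\min_{\mathcal M}F_X+\epsilon_2$ and that $I(A:Q|B)_\phi\le\epsilon_2$. By (a), some channel $\mathcal S'$ from $B$ to $AB$ maps $\rho_{BQ}=\phi_{BQ}$ to within $2\sqrt{\epsilon_2}$ of $\phi$. Apply Lemma \ref{lem:free} i) to $\mathcal S'\circ\Tr_A$, which leaves the expectation of $W$ unchanged. With (c), this gives
\begin{equation}\label{eq:nearmin}
F_X(\rho)\le F_X(\mathcal S'(\rho_{BQ}))\le\min_{\mathcal M}F_X+\epsilon_3,\qquad\epsilon_3:=\epsilon_2+Cn\epsilon_2^{1/4}.
\end{equation}

Let $\sigma$ minimize $F_X$ on $\mathcal M$. Since $\rho\in\mathcal M$ is invertible, so is $\sigma$, by the argument in Lemma \ref{lem:free}. Stationarity says that $h_X+\log\sigma$ is orthogonal to every selfadjoint operator whose partial trace over $A$ vanishes. Thus $h_X+\log\sigma\in\cA_{X\setminus A}$, which means that $\sigma\in\cG_\lambda(A,X)$. It also means that $S(\rho\|\sigma)=F_X(\rho)-F_X(\sigma)$. By \eqref{eq:nearmin} and Pinsker's inequality,
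\[
\|\rho-\sigma\|_1\le\sqrt{2\epsilon_3}\le Cn\exp(-cw^{1/(2D+2)}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learning}]
We use \cite[Proposition 1]{AFFS24}, whose proof does not need $\omega$ to be a Gibbs state. It shows that if $\eps_0\le1/K$, then the true Gram matrix is positive definite. Moreover, replacing the estimates by the true values changes $\log\bD$ by at most $2K^3\eps_0$ in norm, and changes the matrix $\bH$ of each $E_\alpha$ by at most $3K^2\eps_0$. So $\omega$ and $\lambda'$ satisfy \eqref{eq:relaxed} on $\mathcal P$ with tolerance $\bar\mu=\mu+(2K^3+3m\beta K^2)\eps_0$.

The compression of $\bD$ to $\cA_X$ is the operator $\bD$ of that subspace. By operator concavity, its logarithm dominates the compression of $\log\bD$. Hence $\omega$ is $\bar\mu$-balanced on $X$ for the coefficients $\lambda'$, and Theorem \ref{thm:main} applies.
\end{proof}

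\section{Convergence proofs}\label{sec:convergence}
We now prove Theorem \ref{thm:forward}. In part i), the first inclusion holds because every state in $\cG_\lambda(X_\ell,Y)$ is balanced on $X_\ell$. The second is Theorem \ref{thm:main} with $X=X_\ell$, $A=X_{\ell-w}$ and $\mu=0$.

For part ii) we work directly from Lemma \ref{lem:flow}, which avoids the stretched exponential. Throughout, $X=X_\ell$ with $\ell$ large, and $\omega$ is balanced on $X$.

\paragraph{An approximate KMS condition.}
In both regimes, every operator $a$ whose support has diameter at most $k$ satisfies
\begin{equation}\label{eq:analytic}
\sum_{j\ge0}\frac{(2e^k)^j}{j!}\|\delta^ja\|\le C\|a\| .
\end{equation}
For $D=1$ this is Araki's theorem on the entire analyticity of the dynamics \cite{Ara69}; see also \cite{PP23}. For small $\beta$, let $q=(k+1)^D$. Then $\delta^ja$ is a sum of at most $(\md q)^jj!$ nested commutators, each of norm at most $(2\beta)^j\|a\|$. So \eqref{eq:analytic} holds when
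\[
\vartheta:=2^{q+1}q\md\beta\le e^{-k}/4 ,
\]
and we take this condition as the definition of $\beta_0$.

Let $u$ be a single-site Pauli operator in $X_{\ell/2}$, and put $u_\pm=e^{\pm\delta/2}u$. The operator $\delta^ju$ is supported within distance $jk$ of $u$. By \eqref{eq:deep} and \eqref{eq:analytic}, $\|e^{z\delta}u\|_{(\ell/2)}\le C$ for $|z|\le2$.

Apply Lemma \ref{lem:flow}, after rescaling, to $y=\cosh(\delta)u$ and $f(\nu)=e^{-\nu/2}/\cosh\nu$. The Fourier transform of $f$ is $O(e^{-\pi|t|/2})$. We have $f(\delta)y=u_-$, while
\[
(f(\delta_\rho)y)\rho=\rho^{1/2}\big(\cosh(\delta_\rho)^{-1}y\big)\rho^{1/2}
\]
is selfadjoint. Since $u_-^*=u_+$ and $n=(2\ell+1)^D$, we conclude that
\begin{equation}\label{eq:kms}
\|u_-\rho-\rho u_+\|_1\le\epsilon:=Ce^{-c\ell}.
\end{equation}

\paragraph{High temperature.}
We adapt the contraction argument for uniqueness of KMS states \cite{BR97,FU15}. Let $|a|_1$ be the sum of the absolute values of the Pauli coefficients of $a$. This norm is submultiplicative, and $|h_\alpha|_1\le2^q\beta$. The count above therefore gives $|\delta^ju|_1\le\vartheta^jj!$.

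Let $P\ne1$ be a Pauli string in $X_s$, with $s\le\ell/2$. Choose a single-site Pauli operator $u$ that anticommutes with $P$. Testing \eqref{eq:kms} against $uP$ gives $|\omega(uPu_--u_+uP)|\le\epsilon$. Expanding the exponentials,
\[
uPu_--u_+uP=-2P+\sum_{j\ge1}Y_j,
\]
where $Y_j$ is supported in $X\cap X_{s+jk}$ and $|Y_j|_1\le2\vartheta^j$.

For two balanced states $\omega,\omega'$, let $g(s)$ be the maximum of $|\omega(P)-\omega'(P)|$ over Pauli strings in $X\cap X_s$. We have shown that
\[
g(s)\le\epsilon+\sum_{j\ge1}\vartheta^jg(s+jk)\qquad(s\le\ell/2).
\]
Also $g\le2$ and $\sum_{j\ge1}(\vartheta e^k)^j\le1/3$. Downward induction on $s$ gives $g(s)\le2\epsilon+2e^{s-\ell/2}$. Expanding $O$ in Pauli strings proves the claim.

\paragraph{One dimension.}
We use exponential clustering for Gibbs states of finite chains with bounded finite-range interactions \cite{KK25,BC25}, which extends \cite{Ara69}. It states that if $a$ and $b$ are supported on an initial and a final segment of the chain, at distance $r$, then their covariance is at most $C\|a\|\|b\|e^{-cr}$. An additional factor polynomial in the length of the chain would not affect the argument. By folding the chain at the origin, the bound also holds when $a$ is supported on a central interval and $b$ on the two ends.

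Let $A=X_L$ with $1\le L\le\ell/2$, and let $\sigma_A=e^{-h_A}/\Tr e^{-h_A}$. The operator $W_A=h_X-h_A-h_{X\setminus A}$ is a sum of a bounded number of terms near $\pm L$. Put
\[
\Xi=e^{-h_X/2}e^{(h_X-W_A)/2},\qquad\Xi_A=\Xi\,e^{-h_A/2}=e^{-h_X/2}e^{h_{X\setminus A}/2}.
\]
The operator $\Xi$ is the ordered exponential of $-e^{-s\delta}W_A$ over $0\le s\le\frac12$. By \eqref{eq:analytic}, $\|\Xi^{\pm1}\|\le C$, and $\Xi$ is within $Ce^{-cL}$ of an operator $\Xi'$ supported outside $X_{L/2}$. It follows also that $\|\Xi_A^{\pm1}\|\le e^{CL}$.

For a single-site Pauli operator $u$ in $A$ we have $u_-=\Xi_Au\,\Xi_A^{-1}$. By \eqref{eq:kms}, the positive operator $z=\Xi_A^{-1}\rho\,(\Xi_A^*)^{-1}$ satisfies $\|[u,z]\|_1\le e^{CL}\epsilon$. Averaging $z$ over conjugation by the Pauli strings on $A$ changes it by at most $|A|e^{CL}\epsilon$ in trace norm, and yields a positive operator on $X\setminus A$. Conjugating back, we find $Z\succeq0$ on $X\setminus A$ with
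\[
\|\rho-\Xi(\sigma_A\otimes Z)\Xi^*\|_1\le e^{CL}\epsilon .
\]
Choose $L=\lfloor c'\ell\rfloor$, with $c'>0$ so small that the right side is at most $Ce^{-c\ell}$. Then $\Tr Z\le C$.

The operator $b=\Tr_{X\setminus A}[Z(\Xi')^*\Xi']$ has norm at most $C$ and is supported in $A\setminus X_{L/2}$. For every $a$ supported in $X_{L/4}$,
\[
|\omega(a)-\Tr[\sigma_A\,ab]|\le C\|a\|e^{-c\ell}.
\]
Taking $a=1$ shows that $\Tr[\sigma_Ab]$ is within $Ce^{-c\ell}$ of $1$. Taking $a=O$ and using clustering then gives $|\omega(O)-\Tr[\sigma_AO]|\le Ce^{-c\ell}$. The number $\Tr[\sigma_AO]$ does not depend on $\omega$, so this proves part ii) of Theorem \ref{thm:forward}.\qed

\end{document}
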